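# On the Cost of Converging in Recurrent Graph Neural Networks with Mean Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent graph neural network (RGNN) can stop because a halting classifier holds at all vertices, or because its feature vectors have converged. On undirected graphs, Bollen and Vansummeren (2026) turn graded-bisimulation-invariant halting RGNNs into converging ones, with a slowdown that depends only on the diameter. Under two side conditions their protocol runs on ReLU networks with sum aggregation, and they leave mean aggregation open. We prove that, for ReLU networks with mean aggregation, no simulation offers such a guarantee. We give a halting RGNN for which every equivalent converging RGNN, whatever its dimension and real weights, needs arbitrarily many iterations on regular graphs of diameter at most three whose halting time is bounded. This holds with five labels, and also, with countably many labels, under both side conditions. We then show that only time is lost. Using traffic lights that change continuously, we simulate every invariant halting ReLU network by a converging one, for sum, mean and max aggregation, with no side conditions.

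## 1 Introduction

Graph neural networks (GNNs) compute by message passing: each vertex aggregates its neighbours' feature vectors and combines the result with its own. In *simple* GNNs the combination function is a ReLU network. Expressiveness results mostly concern sum aggregation (Barceló et al. 2020), although the mean is also a standard choice (Hamilton, Ying, and Leskovec 2017).

A recurrent GNN repeats one layer and therefore needs a rule for stopping. A *halting* RGNN stops once all vertices pass a halting test (Bollen et al. 2025). A *converging* RGNN, in the tradition of Scarselli et al. (2009), must reach a fixed point.

Bollen and Vansummeren (2026) proved that the two models express the same graded-bisimulation-invariant classifiers on undirected graphs. Their traffic-light protocol simulates $k$ iterations on a graph of diameter $D$ within $k(D+2)+1$ iterations. For sum aggregation it preserves simplicity, provided that a *range condition* and a *bounded-change condition* hold. For mean aggregation it uses a discontinuous combination function, and they ask whether simplicity can be recovered.

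In this paper, we determine how far their result extends. For simple RGNNs with mean aggregation, no function of $k$ and $D$ bounds the cost of converging (Theorem 1). This lower bound applies to every network that expresses the right classifier, whether or not it imitates the halting run. If time is disregarded, the equivalence holds for sum, mean and max, and both side conditions can be dropped (Theorem 2).

The lower bound is algebraic. A fast converging network has to stop early on inputs where halting is immediate. We then relabel a small fraction of the vertices, so that the answer depends on $m$ remote parts of the graph. News from part $i$ now reaches the output only together with a small parameter $\varepsilon_i$. We show that a polynomial describing the output must be divisible by $\varepsilon_1\cdots\varepsilon_m$, whereas each iteration contributes at most one of these variables to a monomial.

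Sections 2 and 3 fix the definitions, and Section 4 states the results. Section 5 proves the lower bound and Section 6 the equivalence. Sections 7 and 8 cover related work and remaining questions.

## 2 Preliminaries

**Graphs.** Graphs are finite and undirected, with labels from an arbitrary set $X$. We write $G(v)$ for the label of $v$. The edge set $E$ is a symmetric relation, so $|E|$ is the sum of the degrees. A *vertex classifier* assigns a Boolean to each vertex of each graph.

A *graded bisimulation* is a relation $Z$ between the vertices of two graphs such that related vertices have equal labels and their neighbourhoods can be matched bijectively within $Z$. A classifier is *invariant* if it agrees on vertices related by a graded bisimulation. Its value at a vertex then depends only on that vertex's connected component.

**Simple functions.** A function is *simple* if a feedforward ReLU network computes it. Simple functions are closed under composition, affine combinations, $\min$, $\max$ and absolute value. They are continuous, and their domain is covered by finitely many closed polyhedra, called *pieces*, on which they are affine. For $u\ge0$ we put, componentwise,
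$$\mathrm{clip}(z,u):=\max(-u,\min(z,u)).$$
Thus $y+\mathrm{clip}(z-y,u)$ moves each component of $y$ towards $z$ by $u$, stopping on arrival.

**Layers.** Throughout, AGG is componentwise sum, mean or max, with value $0$ on the empty multiset. If $y$ is a feature vector or a part of one, $\hat y$ denotes the aggregate of the neighbours' values of $y$. An *AGG-layer* replaces $y$ by $\mathrm{CMB}(y,\hat y)$ at every vertex. It is *simple* if CMB is.

## 3 Recurrent Graph Neural Networks

We use the definitions of Bollen and Vansummeren (2026), with the aggregation as a parameter.

**Definition 1 (RGNN).** An *AGG-RGNN* consists of a function $\mathrm{In}:X\to\mathbb R^d$, an AGG-layer $L$ on $\mathbb R^d$, and a readout $\mathrm{Out}:\mathbb R^d\to\{0,1\}$. Its *run* on $G$ is given by $H_0(v)=\mathrm{In}(G(v))$ and $H_{t+1}=L(H_t)$.

**Definition 2 (Converging and halting).** An RGNN is *converging* if on every graph $H_{t+1}=H_t$ for some $t$. The least such $t$ is the *convergence time*. A *halting* RGNN also has a classifier $\mathrm{Hlt}:\mathbb R^d\to\{0,1\}$ such that, on every graph, some $H_t$ satisfies Hlt at all vertices. The least such $t$ is the *halting time*. In either case, the RGNN *expresses* the classifier obtained by applying Out at that time.

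An RGNN is *simple* if $L$ is simple and Out and Hlt have the form $f_{\mathrm{Out}}\ge0$ and $f_{\mathrm{Hlt}}\ge0$ for simple functions $f_{\mathrm{Out}}$ and $f_{\mathrm{Hlt}}$. It is *rational* if its weights and initial vectors are rational. It is *invariant* if its classifier is.

The *range condition* says that $f_{\mathrm{Hlt}}(H_t(v))\in\{-1,1\}$ throughout all runs. The *bounded-change condition* says that a single constant bounds the change of every component in every iteration of every run.

**The traffic-light protocol.** Proposition 3 of Bollen and Vansummeren (2026) turns each invariant halting RGNN into an equivalent converging one. It preserves simplicity for sum-RGNNs that satisfy both conditions. They note that the protocol also works with mean aggregation when simplicity is not required.

Their proof yields a time bound on connected graphs of diameter $D$ with halting time $k$. Suppose that all vertices have simulated $i<k$ iterations. Within two steps some vertex has simulated $i+1$, by the proof of their Lemma 3. A vertex that is behind a neighbour advances at once, by their Lemma 8, so all vertices follow within $D$ more steps. One step after the last advance the run is stable. The convergence time is therefore at most
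$$k(D+2)+1. \tag{1}$$

## 4 Main Results

Our first result rules out every bound like (1) for simple mean-RGNNs.

**Theorem 1.** *There are invariant simple halting mean-RGNNs $\mathcal H_1$ and $\mathcal H_2$, both rational and satisfying the bounded-change condition, where $\mathcal H_1$ has five labels, and $\mathcal H_2$ has countably many labels and satisfies the range condition, with the following property.*

*Let $\mathcal H\in\{\mathcal H_1,\mathcal H_2\}$, and let $\mathcal C$ be any simple converging mean-RGNN expressing the same classifier. Then there are a constant $k$ and regular graphs $G_2,G_3,\dots$ of diameter at most $3$ such that:*

1. *the halting time of $\mathcal H$ on $G_m$ is at most $k$;*
2. *the convergence time of $\mathcal C$ on $G_m$ is at least $m$;*
3. *$G_m$ has $O(m)$ graded bisimilarity classes and, if $\mathcal C$ is rational, at most $2^{m^{O(1)}}$ vertices.*

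For rational networks the slowdown on these graphs is thus $(\log n)^{\Omega(1)}$, where $n$ is the number of vertices. The two examples cannot be merged, because the range condition together with a finite label set leaves no use for recurrence.

**Proposition 1.** *Let $\mathcal H$ be an invariant simple halting mean-RGNN with finitely many labels that satisfies the range condition. Then there is a $k^*$ such that, on every graph, $\mathcal H$ outputs $\mathrm{Out}(H_{k^*}(v))$ at every vertex $v$.*

In that case, a simple mean-RGNN that keeps $H_0,\dots,H_{k^*}$ in separate components expresses the same classifier and converges within $k^*$ iterations.

Our second result shows that Theorem 1 cannot be strengthened to a separation in expressiveness.

**Theorem 2.** *Let AGG be sum, mean or max. Over any label set, simple converging AGG-RGNNs and invariant simple halting AGG-RGNNs express the same classifiers on undirected graphs. Both translations preserve rationality.*

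The same construction gives a logical consequence.

**Corollary 1.** *Every classifier definable in the modal μ-calculus is expressed, on undirected graphs, by a simple converging mean-RGNN.*

Graded modalities cannot be added here, since the mean does not distinguish one neighbour from two identical ones.

## 5 The Cost of Converging

### 5.1 Templates

Mean aggregation sees only proportions, so it can be run on a stochastic matrix.

**Definition 3 (Template).** A *template* is a finite labelled set $S$ with a stochastic matrix $P\in\mathbb R^{S\times S}$. The run of a mean-RGNN on it starts from the initial vectors $x_0(s)$ of the labels and continues with
$$x_{t+1}(s)=\mathrm{CMB}\Big(x_t(s),\sum_{s'}P(s,s')\,x_t(s')\Big). \tag{2}$$
A graph *realises* the template if it has a partition into non-empty classes $V_s$ such that each vertex of $V_s$ carries the label of $s$ and has a fraction $P(s,s')$ of its neighbours in $V_{s'}$.

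In a realisation, $H_t(v)=x_t(s)$ for $v\in V_s$, by induction on $t$. For a simple RGNN, $x_t(s)$ is continuous in $P$.

**Lemma 1 (Realisation).** *Let $P$ be rational, and suppose that $\kappa(s,s'):=P(s,s')/\pi(s')$ is symmetric for some $\pi:S\to\mathbb Q_{>0}$. Then a regular loop-free graph with at most $|S|$ graded bisimilarity classes realises the template. Its diameter is at most $3$ if some $h\in S$ has $\kappa(h,h)=\max\kappa$ and $\kappa(s,h)>0$ for all $s$.*

*Proof.* Let $K$ be a common denominator of the values of $\pi$ and $\kappa$, and put $N:=2K\max\kappa+1$. The class $V_s$ has $K\pi(s)$ vertices at each position of the cycle $\mathbb Z_N$. Join a vertex of $V_s$ to a vertex of $V_{s'}$ if the cyclic distance between their positions lies in $[1,K\kappa(s,s')]$.

This relation is symmetric. Each vertex of $V_s$ has $2K\kappa(s,s')\cdot K\pi(s')=2K^2P(s,s')$ neighbours in $V_{s'}$, which proves the first claim.

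Under the extra hypothesis, every vertex has neighbours in $V_h$ at two different positions. Any two vertices of $V_h$ at different positions are adjacent. This gives a walk of length $3$ between any two vertices. ∎

*Proof of Proposition 1.* Let $v$ in $G$ and $v'$ in $G'$ be non-isolated vertices with the same label. We may assume that both graphs are connected. Form a template from their random-walk matrices by identifying $v$ with $v'$. The merged element $s$ receives $1-\lambda$ times the row of $v$ plus $\lambda$ times the row of $v'$.

For rational $\lambda\in(0,1)$, Lemma 1 applies with $\pi(s)=1$, with $\pi(u)=(1-\lambda)\deg u/\deg v$ elsewhere on $G$, and with $\pi(u)=\lambda\deg u/\deg v'$ elsewhere on $G'$. For these $\lambda$, the range condition gives $f_{\mathrm{Hlt}}(x_t(s))\in\{-1,1\}$. By continuity this value is constant on $[0,1]$. At the two endpoints it is the value at $v$ in $G$ and the value at $v'$ in $G'$.

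So whether a vertex satisfies Hlt at time $t$ depends only on $t$, its label, and whether it is isolated. Let $G^*$ contain an isolated and a non-isolated vertex of each label, and let $k^*$ be its halting time. For every $G$, the disjoint union of $G$ and $G^*$ also has halting time $k^*$. Invariance gives the claim. ∎

### 5.2 The Halting RGNNs

Both networks have the labels *plain*, *plus*, *minus* and *root*. In addition, $\mathcal H_1$ has a label *hub*, and $\mathcal H_2$ has a label $\mathit{hub}_n$ for each $n\in\mathbb N$. Constant components $\eta,\rho\in\{0,1\}$ indicate the hub labels and the label *root*, respectively.

Let $z_0$ be $1$ on *plus*, $-1$ on *minus*, and $0$ elsewhere, and let $\alpha_0=0$. Both networks compute
$$z_{t+1}=\mathrm{clip}(\hat z_t,1-\eta),\qquad \alpha_{t+1}=\max\big(\alpha_t,\min(-z_t,A_t)\big),$$
and use $f_{\mathrm{Out}}=-\alpha$. Since $|z_t|\le1$, the first rule averages $z$ but keeps it at $0$ on hubs. The quantity $A_t\ge0$ comes from a timer $c_t$.

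- In $\mathcal H_1$, we set $c_0=\rho$, $c_{t+1}=\mathrm{ReLU}(c_t-\hat\rho)$ and $A_t=\min(c_t,\hat\rho,\hat\eta)$. The feature vector at time $t$ stores $A_{t-1}$, where $A_{-1}:=1$. The function $f_{\mathrm{Hlt}}$ is the negative of this component.
- In $\mathcal H_2$, we set $c_0=n$ on $\mathit{hub}_n$ and $c_0=0$ elsewhere. Further, $c_{t+1}=\mathrm{ReLU}(c_t-1)$, $A_t=\hat c_t$ and $f_{\mathrm{Hlt}}=1-2\min(c,1)$.

In $\mathcal H_1$ every $A_t(v)$ decreases to $0$ in finitely many steps, and in $\mathcal H_2$ every timer does. So both networks halt, and $A_t$ vanishes everywhere from the halting time on. Consequently
$$v\text{ is classified false}\iff z_t(v)<0<A_t(v)\text{ for some }t. \tag{3}$$
Layers preserve graded bisimulations, so (3) is invariant. No component changes by more than $2$ in an iteration, and $\mathcal H_2$ satisfies the range condition.

### 5.3 The Graphs

Fix $\ell\ge1$ and $m\ge2$. Our templates have parameters
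$$a\in[-1,1]^m,\qquad \varepsilon\in[0,\delta]^m,\qquad\text{where }\delta:=\frac1{8m(\ell+2)^2}.$$
The set $S$ consists of an element $h$ and a tree with root $r$ and $m$ *arms*. Arm $i$ is a path $b_{i,1},\dots,b_{i,\ell}$ whose last element has two children $b_i^+$ and $b_i^-$. The tree edges have the following weights:

- $\theta:=\frac1m\big(1-\frac2{2\ell+3}\big)$ from $r$ to $b_{i,1}$;
- $\frac14$ from $b_{i,j}$ to $b_{i,j+1}$;
- $\frac{1\pm a_i}4$ from $b_{i,\ell}$ to $b_i^\pm$.

For an edge of weight $w$ from $s$ to a child $s'$ in arm $i$, put
$$P(s,s'):=w,\qquad P(s',s):=w\,\varepsilon_i.$$
For $s$ in arm $i$ at depth $j$, put
$$P(h,s):=2\varepsilon_i,\qquad P(s,h):=\varepsilon_i^{\,j+1}.$$
We use the last two formulas also for $s=r$, with $i=1$ and $j=0$. All other off-diagonal entries are $0$, and the diagonal makes each row sum to $1$. By the choice of $\delta$, the diagonal is non-negative, and
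$$P(h,h)\ge\tfrac12,\qquad \tfrac1{\ell+2}\le P(r,r)<\tfrac1{\ell+1}. \tag{4}$$

We label $r$ with *root*, $b_i^+$ with *plus*, $b_i^-$ with *minus*, and each $b_{i,j}$ with *plain*. In the *quiet* template, $h$ is labelled *plain*. In the *active* template, it is labelled *hub* for $\mathcal H_1$ and $\mathit{hub}_{\ell+2}$ for $\mathcal H_2$.

**Lemma 2.** *Let $a$ and $\varepsilon$ be rational, with every $\varepsilon_i>0$. Both templates are realised by regular graphs of diameter at most $3$. On the quiet graph, $\mathcal H$ halts within one iteration. On the active graph it halts within $\ell+3$ iterations, and it classifies $V_r$ as true exactly when $a_1+\dots+a_m\ge0$.*

*Proof.* Put $\pi(h)=\frac12$, $\pi(r)=1$, and $\pi(s)=\varepsilon_i^{-j}$ at depth $j$ of arm $i$. Then $\pi(s)P(s,s')$ is symmetric, and hence so is $\kappa$. We have $\kappa(h,h)\ge1$ by (4), and $\kappa(s,s')\le1$ for $s'\ne h$. So Lemma 1 applies, including its diameter bound.

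On the quiet graph no vertex has a hub label, so $\mathcal H_1$ halts at time $1$ and $\mathcal H_2$ at time $0$.

On the active graph, $A_t(r)>0$ exactly when $t\le\ell+1$. For $\mathcal H_1$ this follows from (4), and for $\mathcal H_2$ from the label of $h$. All timers are $0$ at time $\ell+2$, which gives the halting bound.

Finally, $z_t(r)$ is a weighted sum of $z_0$ over the endpoints of the walks of length $t$ from $r$ that avoid $h$. It is $0$ for $t\le\ell$, and $z_{\ell+1}(r)=2\theta\,4^{-\ell}\sum_ia_i$. Now apply (3). ∎

### 5.4 The Lower Bound

Fix a simple converging mean-RGNN $\mathcal C$ that expresses the classifier of $\mathcal H$. From now on, $x_t$, CMB and $f_{\mathrm{Out}}$ refer to $\mathcal C$.

When $\varepsilon_i=0$, the rows of arm $i$ have no non-zero entries outside the arm. The arm is then a template of its own, which depends only on $\ell$ and $a_i$. Call $\ell$ *frozen* if $x_\ell=x_{\ell-1}$ on this template for all $a_i\in[-1,1]$. The theorem follows from three lemmas.

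**Lemma 3 (Quiet graphs).** *If $\ell$ is not frozen, then $\mathcal C$ has convergence time at least $\ell$ on some quiet graph with two arms of length $\ell$.*

**Lemma 4 (Active graphs).** *If $\ell$ is frozen, then for every $m\ge2$, $\mathcal C$ has convergence time at least $m$ on some active graph with $m$ arms of length $\ell$.*

**Lemma 5 (Size).** *If $\mathcal C$ is rational, these graphs can be chosen with at most $2^{(\ell m)^{O(1)}}$ vertices, where $m$ is the number of arms.*

*Proof of Lemma 3.* For some $a$ we have $x_\ell\ne x_{\ell-1}$ at the parameters $(a,0)$. By continuity, the same holds at nearby rational parameters with positive $\varepsilon$. ∎

*Proof of Lemma 4.* Let $\varepsilon_i=0$. The parameter $a_i$ then occurs only in the row of $b_{i,\ell}$, so it cannot affect $x_t(b_{i,1})$ for $t\le\ell-1$. From time $\ell-1$ on, the arm is constant. Hence there are vectors $y_t$, independent of the parameters, with
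$$x_t(b_{i,1})=y_t\quad\text{for all }t\text{, whenever }\varepsilon_i=0. \tag{5}$$

*Patterns.* Put $T:=m-1$. A *pattern* $\sigma$ selects a piece of CMB for each $s\in S$ and each $t<T$, and one piece of $f_{\mathrm{Out}}$. Evaluate (2) on the active template with the selected affine maps. This gives vectors $x_t^\sigma(s)$ of polynomials in $(a,\varepsilon)$. Applying the selected affine map for $f_{\mathrm{Out}}$ to $x_T^\sigma(r)$ gives a polynomial $R^\sigma$.

Call $\sigma$ *valid* at $(a,\varepsilon)$ if all arguments in this evaluation lie in the selected pieces. There are finitely many patterns, and some pattern is valid at each point. The polynomials of a valid pattern evaluate to the true run. Validity is a conjunction of weak polynomial inequalities, so a pattern that is invalid at a point is also invalid near it.

Every monomial of an entry of $P$ contains at most one of the variables $\varepsilon_i$. By induction on $t$,
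$$\text{every monomial of }R^\sigma\text{ contains at most }T\text{ of the variables }\varepsilon_i. \tag{6}$$

*Two graphs.* Let $\Pi$ be the hyperplane $\sum_ia_i=0$. Let $\mathcal F$ be the finite set of the following polynomials in $a$:

- the coefficients of each $R^\sigma$, viewed as a polynomial in $\varepsilon$;
- the components of $x_t^\sigma(b_{i,1})|_{\varepsilon=0}-y_t$, for all $\sigma$, $i$ and $t\le T$.

We make three rational choices in turn.

1. Choose $a^*\in\Pi\cap(-1,1)^m$ such that each member of $\mathcal F$ that vanishes at $a^*$ vanishes on all of $\Pi$.
2. Choose a positive $\varepsilon^*$ at which no non-zero polynomial $R^\sigma(a^*,\cdot)$ vanishes. Take it so small that every pattern valid at $(a^*,\varepsilon^*)$ is valid at $(a^*,0)$.
3. Choose $a'$ with $\sum_ia'_i<0$. Take it so close to $a^*$ that every pattern valid at $(a',\varepsilon^*)$ is valid at $(a^*,\varepsilon^*)$, and every $R^\sigma$ that is positive at $(a^*,\varepsilon^*)$ is positive at $(a',\varepsilon^*)$.

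Suppose that $\mathcal C$ converges within $T$ iterations on the active graphs for both $(a^*,\varepsilon^*)$ and $(a',\varepsilon^*)$. Let $\sigma$ be valid at $(a',\varepsilon^*)$, and hence also at $(a^*,\varepsilon^*)$ and $(a^*,0)$.

*Divisibility.* By Lemma 2, $R^\sigma(a',\varepsilon^*)<0\le R^\sigma(a^*,\varepsilon^*)$. Choice 3 forces $R^\sigma(a^*,\varepsilon^*)=0$. By choice 2, $R^\sigma(a^*,\cdot)$ is the zero polynomial. By choice 1, all coefficients of $R^\sigma$ vanish on $\Pi$. Since $R^\sigma\ne0$, we obtain
$$R^\sigma=(a_1+\dots+a_m)\,Q\quad\text{for a polynomial }Q\ne0. \tag{7}$$

Fix $i$ and substitute $\varepsilon_i=0$. The components of $x_t^\sigma(b_{i,1})-y_t$ become polynomials in $a_i$ alone, and these belong to $\mathcal F$. They vanish at $a^*$, by (5) and validity at $(a^*,0)$. So they vanish on $\Pi$. As $m\ge2$, the coordinate $a_i$ takes all real values on $\Pi$, so they are zero.

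The rows outside arm $i$ do not contain $a_i$. After the substitution, their only non-zero entry in a column of arm $i$ is $P(r,b_{i,1})$. By induction on $t$, no polynomial $x_t^\sigma(s)|_{\varepsilon_i=0}$ with $s$ outside arm $i$ contains $a_i$. Hence $R^\sigma|_{\varepsilon_i=0}$ does not contain $a_i$.

But every non-zero multiple of $a_1+\dots+a_m$ contains $a_i$. So (7) gives $Q|_{\varepsilon_i=0}=0$, and $\varepsilon_i$ divides $R^\sigma$. This holds for all $m>T$ indices $i$, contradicting (6). ∎

*Proof of Lemma 5.* Write poly for $(\ell m)^{O(1)}$, and call a rational number *short* if it has poly bits. We use patterns with $T=m-1$ for Lemma 4, and patterns with $T=\ell$ on the quiet template for Lemma 3.

There are $2^{\mathrm{poly}}$ polynomials involved, counting the validity inequalities and the differences $x^\sigma_t-x^\sigma_{t-1}$. They have degree poly, and their coefficients are short with a short common denominator. Two consequences follow.

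- Any box with short corners and non-empty interior contains a short point at which none of the non-zero polynomials vanishes. Indeed, their product has degree $2^{\mathrm{poly}}$, so it cannot vanish on a grid with more points than that on each axis.
- A non-zero value at a short point has absolute value at least $2^{-\mathrm{poly}}$. The polynomials are $2^{\mathrm{poly}}$-Lipschitz on the parameter box, so its sign persists within radius $2^{-\mathrm{poly}}$.

In Lemma 4 we can therefore take $a^*$ short, after eliminating $a_m$. We can then take $\varepsilon^*$ short, and then $a'$.

In Lemma 3, set $\varepsilon=0$ and $a_2=0$. The roots of the resulting non-zero polynomials in $a_1$ cut $(-1,1)$ into open intervals on which all signs are constant. Distinct roots of an integer polynomial of degree poly with short coefficients are at least $2^{-\mathrm{poly}}$ apart (Mahler 1964). Applying this to products of two of our polynomials and $a_1^2-1$ shows that each interval contains a short point.

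The set of $a_1$ for which $x_\ell\ne x_{\ell-1}$ on arm 1 is open and non-empty. It therefore meets one of the intervals, and so contains it. This gives a short $a_1$, and persistence of signs gives a short positive $\varepsilon$.

For short parameters, $K$, $N$ and all $K\pi(s)$ in Lemma 1 are short integers, which bounds the number of vertices. ∎

*Proof of Theorem 1.* If no length is frozen, take $G_m$ from Lemma 3 with arms of length $m$, and put $k=1$. Otherwise fix a frozen $\ell$, take $G_m$ from Lemma 4, and put $k=\ell+3$. In both cases $|S|=O(m)$. Lemmas 1, 2 and 5 give the remaining claims. ∎

## 6 From Halting to Converging

### 6.1 The Synchronisation Problem

Under mean aggregation, a signal from one neighbour can be arbitrarily weak. Without the range condition, so can a violation of the halting test. A continuous update cannot always answer such a signal with a full step.

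We therefore let vertices take fractional steps, and we do not make them wait for each other. Every vertex follows the same infinite schedule of attempts, at a position given by a real-valued clock. An attempt recomputes a result from the input and checks it. Any non-zero error, however small, starts the next attempt. Attempts become ever slower, until the differences between the clocks no longer matter.

### 6.2 Certificates

**Definition 4 (Certificate system).** A *certificate system* consists of a function $\mathrm{In}:X\to\mathbb R^d$, a finite set $\mathcal L$ of simple AGG-layers on $\mathbb R^d$, simple functions $g,o:\mathbb R^d\to\mathbb R$, and a computable sequence of words over $\mathcal L$.

For a word $w$, let $w(G)$ be the result of applying In and then the layers of $w$ in order. The word *passes* on $G$ if $g\ge0$ at every vertex of $w(G)$. The system *certifies* a classifier if, on every connected graph, some word of the sequence passes, and for each one that passes, $o\ge0$ holds in $w(G)$ exactly at the vertices classified true.

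**Lemma 6.** *The classifier of a simple halting AGG-RGNN has a certificate system.*

*Proof.* We use components $(x,z,y)$. Initially $x$ is the initial vector of the RGNN, $z=\mathrm{ReLU}(-f_{\mathrm{Hlt}}(x))$ and $y=0$. With $x':=\mathrm{CMB}(x,\hat x)$, the layers are
$$\begin{aligned}\mathit{spread}&:(x,z,y)\mapsto(x,\ 2z+\hat z,\ y),\\ \mathit{step}&:(x,z,y)\mapsto\big(x',\ \mathrm{ReLU}(-f_{\mathrm{Hlt}}(x')),\ \min(y,z-1)\big).\end{aligned}$$
Let $g=\min(y,f_{\mathrm{Hlt}}(x))$ and $o=f_{\mathrm{Out}}(x)$, and list all words $(\mathit{spread}^j\,\mathit{step})^k$.

If $z$ is $0$ everywhere, spreading keeps it so. If it is positive somewhere in a connected graph, enough spreading makes it at least $1$ everywhere. So a word can pass only if $H_k$ satisfies Hlt everywhere and no earlier state does, that is, only if $k$ is the halting time. For that $k$, it passes once $j$ is large enough. ∎

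The rest of this section proves the following proposition and derives Theorem 2 and Corollary 1 from it.

**Proposition 2.** *Every invariant classifier with a certificate system is expressed by a simple converging AGG-RGNN.*

### 6.3 The Schedule

Relist the words so that each occurs infinitely often. The *schedule* is a sequence of commands, with one *stage* for each entry of this list.

The stage for $w=I_1\cdots I_n$ consists of the command *clear*, one *round* for each of $I_0:=\mathit{load},I_1,\dots,I_n$, and the command *stop*. The round for $I_j$ writes to the *bank* $b:=(n-j)\bmod2$. Thus the banks alternate within a stage, and the last one is bank $0$.

We number all rounds of the schedule consecutively by $p=1,2,\dots$. Round $p$, with instruction $I$ and bank $b$, is the command sequence
$$\mathit{open}^{2p-1}\ \ \mathit{write}(I,b)^{3^p}\ \ \mathit{close}\ \ \mathit{idle}^p\ \ \mathit{check}(I,b)\ \ \mathit{idle}^p. \tag{8}$$

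The schedule is computable, and counter machines compute all computable functions (Minsky 1967). So there is a counter machine with a command attached to each control state, whose run $K_0,K_1,\dots$ displays the schedule from $K_1$ on, with finitely many extra *idle* commands in each gap.

We encode $K_i$ by a one-hot vector for the control state, followed by the counters. Each component changes by at most $1$ per step. A simple function next maps $K_i$ to $K_{i+1}$, since $\min(\cdot,1)$ tests whether a counter is non-zero and $\min$ implements conjunction.

The command of $K_{i+1}$ has *position* $6i+5$. The *window* of an odd integer $q$ is the interval $(q-1,q+1)$.

### 6.4 Configurations

**Definition 5 (Continuous traffic light).** For $c\ge0$ and $j\in\mathbb Z_6$, let
$$\tau_j(c):=\max\big(0,\,1-\mathrm{dist}(c,\,j+6\mathbb Z)\big).$$
For $\tau\in\mathbb R^6$ and $s\in[0,1]$, put $\phi_j:=\min(\tau_{j-1}+\tau_j,s)-\min(\tau_{j-1},s)$ and
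$$\mathrm{adv}(\tau,s)_j:=\tau_j+\phi_{j-1}-\phi_j.$$

The function adv is simple, and
$$\mathrm{adv}(\tau(c),s)=\tau(c+s). \tag{9}$$
To see this, write $c=i+\beta$ with $i\in\mathbb N$ and $0\le\beta<1$. Then $\tau_i=1-\beta$ and $\tau_{i+1}=\beta$, and the other lights are $0$. So $\phi_i=\min(1-\beta,s)$ and $\phi_{i+1}=s-\phi_i$, and the other $\phi_j$ vanish. Equation (9) follows in each of the cases $s\le1-\beta$ and $s>1-\beta$.

The *configuration* of a vertex consists of:

- a constant copy $x$ of its initial vector under In;
- a clock $c$ and a traffic light $\tau$;
- two machine configurations $K$ and $K'$;
- two banks $Y_0,Y_1\in\mathbb R^d$;
- two tags $\xi$ and $\zeta$, and an error $e$.

Initially $\tau=\tau(0)$ and $K=K'=K_0$, and the clock, banks, tags and error are $0$.

### 6.5 Construction

The *gate* $u[a]$ of a command $a$ is the minimum of $\tau_5$ and the sum of those control components of $K$ that carry $a$. The *targets* are
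$$T_{\mathit{load},b}:=x,\qquad T_{I,b}:=\mathrm{CMB}_I(Y_{1-b},\hat Y_{1-b})\quad(I\in\mathcal L).$$
Only the *pull* $N$ and the *mismatch* $M$ are defined differently for different aggregations. For sum and max,
$$N:=\hat\tau_0+\hat\tau_1,\qquad M:=0.$$
For mean,
$$N:=\mathrm{ReLU}(\hat c-c-1+u[\mathit{stop}]),\qquad M:=\min\Big(\sum_j\hat\tau_j,\ |\hat\xi-\xi|+|\hat\zeta-\zeta|\Big).$$
Here $\sum_j\hat\tau_j$ is $0$ at an isolated vertex and $1$ otherwise. The *speed* is
$$s:=\min\big(1,\ 1-u[\mathit{stop}]+e+\mathrm{ReLU}(-g(Y_0))+N\big). \tag{10}$$
The layer performs the following updates simultaneously:
$$\begin{aligned}
c&\leftarrow c+s,\qquad \tau\leftarrow\mathrm{adv}(\tau,s),\\
K'&\leftarrow K'+\mathrm{clip}(\mathrm{next}(K)-K',\tau_1),\\
K&\leftarrow K+\mathrm{clip}(K'-K,\tau_3),\\
Y_b&\leftarrow Y_b+\sum_I\mathrm{clip}\big(T_{I,b}-Y_b,\ u[\mathit{write}(I,b)]\big),\\
\xi&\leftarrow\xi+u[\mathit{close}],\qquad \zeta\leftarrow\zeta+u[\mathit{open}],\\
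e&\leftarrow\min\Big(1,\ \mathrm{ReLU}(e-u[\mathit{clear}])+\sum_{I,b}\min\big(u[\mathit{check}(I,b)],\ \|T_{I,b}-Y_b\|_1+M\big)\Big).
\end{aligned}$$
The readout is $o(Y_0)\ge0$. Every expression is a simple function of the configuration and its aggregate. The resulting RGNN $\mathcal C$ is therefore simple, and all new weights are rational.

### 6.6 Correctness

Fix a connected input graph $G$. The argument consists of four lemmas.

**Lemma 7 (Execution).** *Every vertex always has $0\le s\le1$ and $\tau=\tau(c)$. Its gate $u[a]$ equals $1-|c-q|$ if $c$ lies in the window of a position $q$ with command $a$, and equals $0$ otherwise. Over the crossing of the window of a command other than stop, the values of that command's gate sum to $1$.*

**Lemma 8 (Drift).** *The clocks of adjacent vertices always differ by at most $\Lambda$, where $\Lambda=1$ for sum and max, and $\Lambda=|E|$ for mean.*

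**Lemma 9 (Convergence).** *The run of $\mathcal C$ on $G$ converges.*

**Lemma 10 (Soundness).** *At convergence, the banks $Y_0$ hold $w(G)$ for a listed word $w$ that passes on $G$.*

*Proof of Lemma 7.* We argue by induction along the run. The gates lie in $[0,1]$ and $e,N\ge0$, so $0\le s\le1$. Equation (9) preserves $\tau=\tau(c)$.

Windows are disjoint. The lights $\tau_1$, $\tau_3$ and $\tau_5$ are non-zero only in the windows of the numbers $6i+1$, $6i+3$ and $6i+5$, respectively. Consider the window of $q$, and suppose that $u[\mathit{stop}]=0$ in it, so that $s=1$. The clock enters at $q-1+\beta$ for some $\beta\in(0,1]$, and its next value is $q+\beta$. The light of the window takes the values $\beta$ and $1-\beta$, which sum to $1$.

Two moves of these lengths reach any fixed target within distance $1$. So crossing the window of $6i+1$ sets $K'=K_{i+1}$, and crossing that of $6i+3$ sets $K=K_{i+1}$. This is the value of $K$ throughout the window of $6i+5$, which gives the claims about the gates. ∎

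By Lemma 7, *clear* resets $e$ to $0$. Between the *close* of round $p$ and the next *open*, a vertex has $(\xi,\zeta)=(p,p^2)$. As the *open* commands of a round precede its *close*, we always have
$$\zeta\ge\xi^2. \tag{11}$$

*Proof of Lemma 8.* For sum and max, suppose that the bound holds at some time, and let $v'$ be a neighbour of $v$. It suffices to show that $s(v)\ge c(v')-c(v)$, since the clock of $v'$ grows by at most $1$.

Outside the *stop* windows, $s(v)=1$. In the window of a *stop* at $q$, we have $1-u[\mathit{stop}]=|c(v)-q|$ and $c(v')<q+2$. Hence
$$N\ge\tau_0(c(v'))+\tau_1(c(v'))\ge\min(1,c(v')-q).$$
Substituting into (10) gives the claim.

For mean, (10) gives $s\ge\min(1,\hat c-c)$, while $\hat c$ grows by at most $1$ per iteration. By induction, $\hat c-c\le1$ at every vertex at all times.

Let $v$ and $v'$ be adjacent with $c(v')>c(v)$, and let $U$ be the set of vertices with clock at most $c(v)$. Then
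$$\sum_{y\in U}\ \sum_{(y,y')\in E}\big(c(y')-c(y)\big)\le\sum_{y\in U}\deg y\le|E|.$$
On the left, the edges inside $U$ cancel. The remaining terms are positive, and one of them is $c(v')-c(v)$. ∎

*Proof of Lemma 9.* Let $w=I_1\cdots I_n$ be a listed word that passes on $G$. Let $Z_j$ be the labelling obtained from In and the first $j$ layers of $w$. Choose a stage for $w$ so late that each of its rounds $p$ has $p\ge\Lambda$, and $3^p/2$ bounds the absolute values of all components of $Z_0,\dots,Z_n$.

Let $p$ be the round for $I_j$ in this stage. We show by induction on $j$ that a vertex $v$ that completes the writes of round $p$ has written $Z_j(v)$, and that its check in this round adds nothing to $e$.

First we show that the target is $Z_j(v)$ whenever $v$ is in a *write* or *check* window of round $p$. For $j=0$ this is immediate. For $j\ge1$, Lemma 8 and the idle commands in (8) imply that every neighbour has completed the writes of round $p-1$ and has not started those of round $p+1$. The other bank therefore holds $Z_{j-1}$ at $v$ and at all its neighbours, as required.

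Before round $p$, every bank component has absolute value at most $\sum_{p'<p}3^{p'}\le3^p/2$. So the $3^p$ writes reach the target. During the check, Lemma 8 and the idle commands also give every neighbour the tags $(p,p^2)$, so $M=0$. This completes the induction.

Let $q$ be the position of the *stop* of this stage. A vertex in its window has $e=0$ and $g(Y_0)\ge0$. Suppose that some clock exceeds $q$, and consider the last time at which all clocks are at most $q$. A vertex that is about to exceed $q$ has $c\in(q-1,q]$, and its pull is $0$:

- for mean, $N=\mathrm{ReLU}(\hat c-q)=0$;
- for sum and max, its neighbours' clocks lie in $(q-2,q]$, where $\tau_0$ and $\tau_1$ vanish.

Its speed is therefore $q-c$, a contradiction.

So the clocks are non-decreasing and bounded, and all speeds tend to $0$. By (10), the speed is at least the minimum of $1$ and the distance to the nearest *stop* position. Hence each clock tends to a *stop* position. Once it is inside that window, the same inequality takes it to the position in one iteration. From then on, $s$, $\tau_1$, $\tau_3$ and all gates except $u[\mathit{stop}]$ are $0$, and the configuration is constant. ∎

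*Proof of Lemma 10.* At convergence every vertex has $s=0$. So its clock is at a *stop* position, and it has $e=0$, $g(Y_0)\ge0$ and $N=0$.

All clocks are equal. For sum and max this follows from Lemma 8, because positions are at least $6$ apart. For mean, $N=0$ gives $\hat c\le c$, so all neighbours of a vertex with minimal clock have minimal clock too.

Thus all vertices have just completed the same stage, say for $w=I_1\cdots I_n$. Let $W_j(v)$ be the value that $v$ left in the written bank after the round for $I_j$, and let $p$ be the number of that round.

The error has not decreased since the *clear* of this stage, and it is now $0$. Consider an iteration in which $v$ was in the *check* window of round $p$. Its gate was positive, so its target was $W_j(v)$ and its mismatch was $0$. In particular, $W_0(v)=\mathrm{In}(G(v))$.

We claim that, in this iteration, every neighbour of $v$ had completed the writes of round $p$ and had not started those of round $p+1$. For sum and max this follows from Lemma 8 and (8). For mean, if $v$ has neighbours, $M=0$ gives $\hat\xi=p$ and $\hat\zeta=p^2$. The mean over the neighbours of
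$$(\xi-p)^2+(\zeta-\xi^2)$$
is then $\hat\zeta-2p\hat\xi+p^2=0$. Both summands are non-negative by (11). So every neighbour had the tags $(p,p^2)$, which proves the claim.

For $j\ge1$, the target of $v$ was therefore computed from $W_{j-1}$ at $v$ and at all its neighbours. Hence $W_j=I_j(W_{j-1})$. By induction $Y_0=W_n=w(G)$, and $w$ passes because $g(Y_0)\ge0$ everywhere. ∎

*Proof of Proposition 2.* The run of $\mathcal C$ on a graph consists of its runs on the connected components. By Lemmas 9 and 10, each of these converges to the value of the classifier on that component. By invariance, this is its value in the whole graph. ∎

*Proof of Theorem 2.* Lemma 6 and Proposition 2 give the direction from halting to converging. Conversely, converging RGNNs are invariant (Bollen and Vansummeren 2026, Proposition 1). The construction in their Proposition 2 stores the previous feature vector $y'$ beside the current one $y$, initialises the two differently, and uses $f_{\mathrm{Hlt}}=-\|y-y'\|_1$. It is simple for every componentwise aggregation. Neither direction introduces irrational numbers. ∎

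*Proof of Corollary 1.* We give a certificate system. It has one component in $[0,1]$ for each subformula and each variable, and a component $y$ that is initially $0$. We put $g=y$, and let $o$ be the component of the whole formula minus $\frac12$.

The $n$-th word evaluates the formula by the usual nested iteration, cutting off each fixpoint loop after $n$ passes. Assignments and Boolean connectives are simple layers, and $\Box$ is treated as $\neg\Diamond\neg$. To evaluate $\Diamond\psi$, the word sets $z$ to the mean of the component of $\psi$ and applies $z\leftarrow\min(1,2z)$ a total of $n$ times. It then applies $y\leftarrow\min(y,-\min(z,1-z))$. In the last pass of each loop, it applies $y\leftarrow\min(y,-|z-z'|)$ to the old and new values $z$ and $z'$ of the variable.

If the word passes, every diamond was evaluated exactly and every loop reached its fixpoint, so the result is correct. The word passes whenever $n$ exceeds the number of vertices. As μ-calculus classifiers are invariant, Proposition 2 applies. ∎

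## 7 Related Work

The closest work is that of Bollen and Vansummeren (2026), described in Section 3. Our traffic light is a continuous version of theirs, and clip plays the role of their ReLU identity for conditional updates. Kuusisto and Lutz (2026) survey the known stopping conventions. Rosenbluth and Grohe (2025) prove computational completeness, up to colour refinement, for recurrent sum-GNNs that are given the graph size. Bonet (2026) relates a class of converging networks with set-based aggregation to a fragment of the μ-calculus.

For fixed depth, Schönherr and Lutz (2025) show that mean-GNNs with continuous combination functions and threshold readout capture only alternation-free modal logic, relative to MSO on directed graphs. Their proof uses the fact that a small fraction of the neighbours has a small effect. That fact underlies our limit $\varepsilon\to0$, but it does not give Theorem 1, because a threshold at $0$ can read arbitrarily small signals. The divisibility argument deals with those signals. Describing ReLU GNNs by piecewise polynomials on a parametrised family of graphs is a technique used by Rosenbluth, Tönshoff, and Grohe (2023).

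Several ingredients of Section 6 are classical. Synchronisers go back to Nakamura (1974) and Awerbuch (1985). Ever longer rounds are used to overcome an unknown delay by Dwork, Lynch, and Stockmeyer (1988). Branicky (1995) simulates discrete machines continuously by updating two copies in turn. The inability of a continuous system to make a discrete decision in bounded time is discussed by Lamport (2012).

## 8 Discussion

For simple RGNNs on undirected graphs, the equivalence of converging and invariant halting needs neither the range condition, nor the bounded-change condition, nor sum aggregation. The time guarantee of the traffic-light protocol does not extend in the same way. On the graphs of Theorem 1, a mean-RGNN with a discontinuous combination function converges within $5k+1$ iterations by (1), while the given simple one takes unboundedly many.

The cost comes from having to stabilise the whole feature vector. The outputs of $\mathcal H_1$ and $\mathcal H_2$ never change after the halting time. Theorem 1 therefore also separates, in time, convergence from the convergence of outputs studied by Pflueger, Tena Cucala, and Kostylev (2024).

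Theorem 1 compares the two networks input by input. It does not compare their worst cases over all graphs of a given size. The exact dependence of the slowdown on the size also remains open: our schedule is very slow, and it leaves a large gap above the $(\log n)^{\Omega(1)}$ lower bound. Finally, both theorems use piecewise linearity, and we do not know their analogues for smooth activations.
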